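# Exact Identification and Optimal Estimation of the Sparsity-Induced Global Matrix Autoregressive Model in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-country panels contain many series and few dates, which makes contemporaneous spillovers hard to separate from lagged ones. The SIGMAR model of Wu, Yang, Xu and Feng (2025) contains both, but its theory fixes the numbers $k$ of variables and $n$ of countries and requires equal noise variances. We give a necessary and sufficient condition on the network $W$ for identification and for consistency of the quasi-maximum likelihood estimator. We then prove an error bound valid for all $k$, $n$ and sample sizes $T$, allowing country-specific noise covariances. Finally, we construct a bias-corrected estimator of the network effect. With a common noise covariance, it attains the minimax squared error $k^2/(T\|W\|_F^2)$ once $T\gtrsim kn\log(kn)$, under four moments and with no structure on the lag matrix. For sparse networks this sample size is necessary up to the logarithm. Under explicit growth conditions the estimator is asymptotically normal, and for Gaussian noise it is as efficient as if the innovations were observed.

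## 1 Introduction

Macroeconomic indicators recorded over many countries form a matrix at each date. A vector autoregression (VAR) of the stacked series has too many coefficients for the available samples, and two remedies are common. The global VAR of Pesaran, Schuermann and Weiner (2004) aggregates foreign variables with trade weights. The matrix autoregression (MAR) of Chen, Xiao and Yang (2021) gives the lag matrix a Kronecker form.

Wu, Yang, Xu and Feng (2025), henceforth WYXF, combine the two in the sparsity-induced global matrix autoregressive (SIGMAR) model. It has a Kronecker-plus-sparse lag matrix $\Phi$ and a contemporaneous effect $C$ that travels along a known network $W$. Their main theorem asserts identification and consistency of the quasi-maximum likelihood estimator (QMLE), and their second theorem gives asymptotic normality. Both keep the dimensions fixed and take the noise covariance to be $\sigma^2I$.

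Related work treats parts of this problem. Spatial dynamic panel models let the number of units grow, but have a fixed number of lag coefficients (Yu, de Jong and Lee, 2008; Yang and Lee, 2021). High-dimensional error bounds are known for low-rank-plus-sparse VARs (Basu, Li and Michailidis, 2019) and regularized MAR models (Xu, Sarkar, Khare and Michailidis, 2026), neither of which has a contemporaneous network term. Identification of multivariate spatial autoregressions is studied by Yang and Lee (2017). Nishii, Ohta and Tanaka (2026, Proposition 2) obtain identification from second moments when $I,W,W^\top,W^\top W$ are linearly independent, and note that this is not necessary.

We strengthen the main theorem of WYXF in three steps.

First, we characterize the networks for which the model is identified and the QMLE is consistent over the stable region (Theorem 1). For nonnegative weights and $k\ge2$, the condition is simply $W\ne W^\top$. The assumptions of WYXF admit symmetric networks, for which their conclusion can fail.

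Second, we replace consistency by a finite-sample bound for every $k,n,T$ (Theorem 2). The rate for $\Phi$ is minimax optimal and needs no incoherence condition.

Third, and mainly, we show that $C$ can be estimated as accurately as if all $k^2n^2$ reduced-form lag coefficients were known, once $T$ is nearly linear in $kn$ (Theorems 3 and 4). On sparse networks no estimator can do so when $T=o(kn)$ (Theorem 5).

The correction behind the third step uses predictable weights to turn a bias into a martingale. We take this idea from Deshpande, Mackey, Syrgkanis and Taddy (2018) and Deshpande, Javanmard and Mehrabi (2019), who apply it to regression coefficients. Our target is the innovation covariance, which depends quadratically on those coefficients.

Section 2 describes the model and Section 3 the QMLE. Section 4 studies identification and the error of the QMLE. Section 5 presents the bias correction and the lower bounds, and Section 6 concludes. Proofs are in the appendix.

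**Notations:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms, and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. The spectral radius is $\rho(\cdot)$, and $\|\cdot\|_0$ counts nonzero entries. Throughout, $p=kn$ and $M\ge3$ is a fixed constant. The letter $c$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $M$.

## 2 The SIGMAR model

### 2.1 Review of the model

Let $X_t\in\mathbb R^{k\times n}$ hold $k$ variables for $n$ countries, and let $y_t=\operatorname{vec}(X_t)$. We observe $y_0,\dots,y_T$ from
$$Gy_t=\Phi y_{t-1}+\Lambda^{1/2}\xi_t,\qquad G=I_p-W\otimes C. \tag{1}$$
The matrix $W$ is known and has zero diagonal. The entries of the $\xi_t$ are i.i.d. with mean zero and variance one, and $\xi_1,\xi_2,\dots$ are independent of $y_0$. WYXF take $\Lambda=\sigma^2I_p$ and $\Phi=B\otimes A+S$ with $S$ sparse.

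### 2.2 Extension to unequal covariances

Partition the countries into $g$ known groups, and let $J_l$ be the diagonal $0$–$1$ matrix selecting group $l$. We allow any positive definite $\Lambda$ in
$$\mathcal A=\Big\{\sum_{l=1}^gJ_l\otimes\Sigma_l:\ \Sigma_l\in\mathbb R^{k\times k}\text{ symmetric}\Big\}.$$
Thus $g=1$ gives a common covariance matrix, and $g=n$ gives each country its own. All results also hold for the specification of WYXF, for which we set $g=1$ and $\mathcal A=\mathbb RI_p$.

The reduced form is $y_t=\Pi y_{t-1}+u_t$, where $\Pi=G^{-1}\Phi$ and $\Omega=\operatorname{cov}(u_t)$. Writing $P=\Lambda^{-1}$ and $P_l=\Sigma_l^{-1}$, the precision matrix $K=\Omega^{-1}=G^\top PG$ equals
$$K=\sum_l\big\{J_l\otimes P_l-J_lW\otimes P_lC-W^\top J_l\otimes C^\top P_l+W^\top J_lW\otimes C^\top P_lC\big\}. \tag{2}$$
These matrices span a space $\mathcal V$ of symmetric matrices with $\dim\mathcal V\le4gk^2$. A subscript $0$ marks true parameter values.

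## 3 Quasi-maximum likelihood estimation

For $\theta=(C,\Lambda,\Phi)$, maximizing the Gaussian likelihood given $y_0$ is the same as minimizing
$$\ell_T(\theta)=-\log\det K+\frac1T\sum_{t=1}^T(y_t-\Pi y_{t-1})^\top K(y_t-\Pi y_{t-1}). \tag{3}$$
When dimensions grow, compactness must be quantified. For $0\le s\le p^2$, define
$$\mathcal D=\{(C,\Lambda):\ \Lambda\in\mathcal A,\ M^{-1}I\preceq\Lambda\preceq MI,\ \|C\|\le M,\ \|G^{-1}\|\le M\},$$
$$\Theta_s=\{(C,\Lambda,B\otimes A+S):\ (C,\Lambda)\in\mathcal D,\ \|A\|,\|B\|,\|S\|\le M,\ \|S\|_0\le s\}.$$
The QMLE $\hat\theta^{mle}$ minimizes (3) over a compact parameter set. Taking $\Theta_s$ with $s=p^2$ leaves $\Phi$ unstructured.

## 4 Theoretical analysis

We begin with fixed dimensions. Call $C$ *stable* if $\rho(W)\rho(C)<1$.

**Theorem 1.** *Fix $n$ and $k\ge2$, and let $g=1$. The following are equivalent.*

*(a) The map $(C,\Lambda)\mapsto K$ is one-to-one over stable $C$ and positive definite $\Lambda\in\mathcal A$.*

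*(b) $W\ne\pm W^\top$, and if $W=bI+rU$ with $r>0$ and $U$ orthogonal, then $\rho(W)=|b|+r$.*

*(c) For every compact parameter set $\Theta$ on which $C$ is stable and $\Lambda\succ0$, every $\theta_0\in\Theta$ with $\rho(\Pi_0)<1$, and every noise law, the QMLE over $\Theta$ computed from the stationary solution converges almost surely to $\theta_0$.*

*If $W$ is entrywise nonnegative, (b) is equivalent to $W\ne W^\top$. If $I,W,W^\top,W^\top W$ are linearly independent, (a) and (c) hold with stability replaced by invertibility of $G$.*

**Remark 1.** WYXF assume that $W+W^\top\neq0$ and that $W^\top W$ has a nonconstant diagonal. When $W\ne W^\top$, this implies the linear independence above. Theorem 1 then gives their conclusion, almost surely and with two moments instead of $4+\gamma$.

For symmetric $W$ their conclusion can fail. Let $W$ be the adjacency matrix of the path on three vertices, let $\Lambda=I$, and set
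$$C_\pm=\pm\epsilon\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \Phi_\pm=\tfrac12I_6-\tfrac12W\otimes C_\pm .$$
For small $\epsilon$, both points are interior to small parameter balls around $C=0$, $S=0$, $B\otimes A=I/2$ that satisfy their assumptions. Both give $\Pi=I/2$ and $K=I+\epsilon^2W^2\otimes I_2$, so they generate the same Gaussian process.

For growing dimensions we use the following conditions.

**Assumption 1.** $M^{-1}\le\|W\|\le M$. With $(V_{l1},\dots,V_{l4})=(J_l,J_lW,W^\top J_l,W^\top J_lW)$, all real numbers $a_{lj}$ satisfy
$$\Big\|\sum_{l,j}a_{lj}V_{lj}\Big\|_F^2\ge M^{-1}\sum_{l,j}a_{lj}^2\|V_{lj}\|_F^2 .$$

This is a quantitative form of linear independence. It can hold uniformly in $n$, even for $g=n$. For example, let $n\ge7$ and let country $i$ put weight $1/2$ on each of $i+1$ and $i+3$, modulo $n$. If $i$ is in group $l$, the entries $(i,i+1)$, $(i+1,i)$ and $(i+1,i+3)$ of the sum are $a_{l2}/2$, $a_{l3}/2$ and $a_{l4}/4$. The entry $(i,i)$ then determines $a_{l1}$. The assumption follows with an absolute $M$ for every partition. With $g=n$, it does exclude row normalizations of exactly symmetric flows.

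**Assumption 2.** $(C_0,\Lambda_0)\in\mathcal D$, $\|\Pi_0\|\le M$, and $\mathbb E\|y_t\|^2\le Mp$ for $0\le t\le T$. The noise entries have fourth moment $\mu_4\le M$.

This bounds the average second moment of the $p$ series. It asks for neither stationarity nor a mixing rate, and $\Phi_0$ may be dense.

**Assumption 3.** $\sum_{h\ge0}\|\Pi_0^h\|\le M$, $(y_t)$ is the stationary solution, and the noise entries satisfy $\mathbb E\exp(\xi^2/M^2)\le2$.

Among our upper bounds, only the next one uses Assumption 3. We read $s\log(ep^2/s)$ as zero when $s=0$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold. Compute the QMLE over any compact subset of $\Theta_s$ containing $\theta_0$, and put $d=gk^2+n^2+s\log(ep^2/s)$. For all $k,n,T$ and $x\ge1$, with probability at least $1-e^{-x}$,*
$$\|W\|_F^2\|\hat C^{mle}-C_0\|_F^2+\|\hat\Lambda^{mle}-\Lambda_0\|_F^2+\|\hat\Phi^{mle}-\Phi_0\|_F^2\lesssim\frac{d+x}{T}.$$

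The bound remains informative when $T<p$, where an unrestricted VAR fits the data exactly. For instance, if $g=1$, $k\asymp n$ and $s\lesssim p/\log p$, then $p^{-1}\|\hat\Phi^{mle}-\Phi_0\|_F^2=O_p(1/T)$, however fast $p$ grows.

## 5 Estimation enhancement via bias correction

### 5.1 The corrected estimator

Theorem 2 charges the $k^2$ entries of $C$ for all $d$ parameters. The difficulty is that (3) uses residuals in place of innovations, so the error in $\Pi$ enters quadratically and does not average out. We instead construct a substitute for the infeasible matrix $\tilde\Omega=T^{-1}\sum_tu_tu_t^\top$.

**Algorithm 1 (bias-corrected QMLE).**

1. Set $\delta=\{p\log(2p)/T\}^{1/3}$, $\eta=\delta/p$, $m=\lceil\delta T\rceil+1$ and $H_0=0_{p\times p}$.
2. For $t=1,\dots,T$, let $\alpha_t=1\{t\le T-m\}$ and $\iota_t=1\{\eta\|y_{t-1}\|^2\le1\}$, and update
$$z_t=\iota_t(\alpha_ty_t-H_{t-1}y_{t-1}),\qquad H_t=H_{t-1}+\eta z_ty_{t-1}^\top .$$
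3. Set $N=\sum_t\alpha_t\iota_t$ and $\hat\Omega=\sum_ty_tz_t^\top/\max(N,1)$.
4. Return a minimizer $(\hat C^{bc},\hat\Lambda^{bc})$ of $-\log\det K+\langle K,\hat\Omega\rangle$ over $\mathcal D$.

Up to date $T-m$, Step 2 is the least-mean-squares recursion for $\Pi_0$. Over the last $m$ dates its target is zero, and $H_t$ contracts as in the randomized Kaczmarz method (Strohmer and Vershynin, 2009). The purpose of this second phase is seen from the identity
$$\sum_ty_tz_t^\top=\sum_tu_tz_t^\top+\eta^{-1}\Pi_0H_T^\top. \tag{4}$$
Driving $H_T$ to zero removes the last term without knowledge of $\Pi_0$. What remains is $\sum_t\alpha_t\iota_tu_tu_t^\top$ plus a martingale.

**Proposition 1.** *Let $\|W\|\le M$, $p\ge2$, and let Assumption 2 hold. There is $\delta_0>0$, depending only on $M$, with the following property. If $\delta\le\delta_0$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim\sqrt\delta$ such that every deterministic symmetric $Q$ satisfies*
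$$\mathbb E\big[\langle Q,\hat\Omega-\tilde\Omega\rangle^2\,1_{\mathcal E}\big]\lesssim\delta\,\|Q\|_F^2/T .$$

This leads to our main result.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For each $\epsilon\in(0,1)$ there is $c_\epsilon$, depending only on $\epsilon$ and $M$, such that if $T\ge c_\epsilon\,p\log(2p)$, then with probability at least $1-\epsilon$,*
$$\|W\|_F^2\|\hat C^{bc}-C_0\|_F^2+\|\hat\Lambda^{bc}-\Lambda_0\|_F^2\le c_\epsilon\,\frac{gk^2}{T}.$$

We next remove the factor $g$ from the rate for $C$ and find the limiting law. Let $\mathcal P$ be the orthogonal projection onto $\mathcal A$, and let $L=P_0^{1/2}G_0$. For $D\in\mathbb R^{k\times k}$, put
$$Z_D=P_0^{1/2}(W\otimes D)L^{-1},\qquad Q_D=(Z_D+Z_D^\top)-\mathcal P(Z_D+Z_D^\top).$$

**Theorem 4.** *Consider a sequence of models satisfying Assumptions 1 and 2 with the same $M$, and with $p\log(2p)+gk^2=o(T)$. Suppose $\mathcal D$ contains every $(C,\Lambda)$ with $\Lambda\in\mathcal A$ and $\|C-C_0\|+\|\Lambda-\Lambda_0\|\le1/M$.*

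*(i) If $g^2k^2=O(T\|W\|_F^2)$, then $\|\hat C^{bc}-C_0\|_F^2=O_p\{k^2/(T\|W\|_F^2)\}$.*

*(ii) Suppose $g^2k^4=o(T\|W\|_F^2)$, and the noise law is fixed, with $\mu_4>1$ and a finite moment of order $4+\gamma$ for some $\gamma>0$. For any deterministic $F\ne0$ there is a unique $D$ with $\langle Q_D,Q_{D'}\rangle=\langle F,D'\rangle$ for all $D'$, and*
$$\frac{\sqrt T\,\langle F,\hat C^{bc}-C_0\rangle}{\tau}\Rightarrow\mathcal N(0,1),\qquad\tau^2=2\|Q_D\|_F^2+(\mu_4-3)\sum_i(Q_D)_{ii}^2 .$$
*For Gaussian noise, $\tau^2/T$ is the Cramér–Rao bound for $\langle F,C\rangle$ when $u_1,\dots,u_T$ are observed and $\Lambda\in\mathcal A$ is unknown.*

Row-normalized networks with bounded degrees have $\|W\|_F^2\asymp n$. For such networks and fixed $k$, all the growth conditions reduce to $n\log n=o(T)$, even when every country has its own covariance matrix.

### 5.2 Optimality

Let $\Theta_s^*$ consist of the $\theta_0\in\Theta_s$ with $\Lambda_0=I$ whose stationary Gaussian solution satisfies Assumptions 2 and 3. Put $d_1=k^2+n^2+s\log(ep^2/s)$.

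**Theorem 5.** *Let $M^{-1}\le\|W\|\le M$. For every estimator and each inequality below, there is $\theta_0\in\Theta_s^*$ under which that inequality holds with probability at least $1/4$.*

*(i) If $T\ge k$, then $\|\hat C-C_0\|_F^2\gtrsim k^2/(T\|W\|_F^2)$.*

*(ii) If $T\ge k\ge2$, then $\|\hat C-C_0\|_F^2\gtrsim k^3/T^2$ when $s=p^2$, and $\|\hat C-C_0\|_F^2\gtrsim1/T^2$ for every $s\ge0$.*

*(iii) If $T\ge(d_1/p)\log^3(2p)$, then $\|\hat\Phi-\Phi_0\|_F^2\gtrsim d_1/T$.*

For bounded $g$, parts (i) and (iii) show that Theorem 3 is minimax optimal for $C$ and Theorem 2 for $\Phi$.

Part (ii) concerns the sample size. If $\|W\|_F^2\asymp n$ and $T=o(kn)$, then $k^3/T^2$ is of larger order than $k^2/(T\|W\|_F^2)$. Hence the condition on $T$ in Theorem 3 is necessary up to the logarithm. For bounded $k\ge2$, this remains true even if $\Phi_0$ is known to be an exact Kronecker product.

## 6 Conclusion

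With nonnegative weights, at least two variables and a common noise covariance, the stable SIGMAR model is identified exactly when the network is asymmetric. Its contemporaneous effect can be estimated at the optimal rate from a sample nearly linear in the number of series, although the number of lag coefficients is quadratic.

Several questions remain. We do not know whether the logarithm in Theorem 3 is needed. Both estimators are defined as global minimizers of nonconvex criteria, and we have not analyzed their numerical optimization. Theorem 2 concerns $\Phi$, and splitting it into $A$, $B$ and $S$ requires further conditions such as those in WYXF.

## Appendix: Proofs

### S1 Preliminaries

Put $\psi(K)=\operatorname{tr}(K\Omega_0)-\log\det(K\Omega_0)-p$. For the stationary solution, $\Gamma_0=\operatorname{cov}(y_t)\succeq\Omega_0$, and
$$\mathcal R(\theta):=\mathbb E\ell_T(\theta)-\mathbb E\ell_T(\theta_0)=\psi(K)+\operatorname{tr}\{K(\Pi-\Pi_0)\Gamma_0(\Pi-\Pi_0)^\top\}. \tag{S1}$$
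Both terms are nonnegative, and their sum vanishes only if $K=K_0$ and $\Pi=\Pi_0$.

When $\|W\|\le M$, we have $\lambda I\preceq\Omega\preceq M^3I$ on $\mathcal D$, where $\lambda=M^{-1}(1+M^2)^{-2}$. Now $\psi(K)$ is the sum of $x-1-\log x$ over the eigenvalues $x$ of $\Omega_0^{1/2}K\Omega_0^{1/2}$, which lie in a fixed compact subset of $(0,\infty)$. Hence, on $\mathcal D$,
$$\psi(K)\asymp\|K-K_0\|_F^2. \tag{S2}$$

**Lemma 1.** *Under Assumption 1, any two points of $\mathcal D$ satisfy*
$$\|W\|_F^2\|C-C_0\|_F^2+\|P-P_0\|_F^2+\|\Lambda-\Lambda_0\|_F^2\lesssim\|K-K_0\|_F^2 .$$

*Proof.* Let $\Delta_{l0}=P_l-P_{0l}$ and $\Delta_{l1}=P_lC-P_{0l}C_0$. Apply Assumption 1 to each of the $k^2$ entries of the second Kronecker factors in (2). This gives
$$\sum_l\big(\|J_l\|_F^2\|\Delta_{l0}\|_F^2+\|J_lW\|_F^2\|\Delta_{l1}\|_F^2\big)\le M\|K-K_0\|_F^2 .$$
The first terms sum to $\|P-P_0\|_F^2$, and $\Lambda-\Lambda_0=\Lambda(P_0-P)\Lambda_0$. Also $C-C_0=\Sigma_l(\Delta_{l1}-\Delta_{l0}C_0)$ for every $l$. Take squared norms, multiply by $\|J_lW\|_F^2\le M^2\|J_l\|_F^2$, and sum using $\sum_l\|J_lW\|_F^2=\|W\|_F^2$. ∎

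### S2 Proof of Theorem 1

*(b) implies (a).* The matrices $I$, $W+W^\top$ and $W-W^\top$ are nonzero and mutually orthogonal, so $I,W,W^\top$ are independent. Suppose $(C,P_1)$ and $(C',P_1')$ give the same $K$. Put
$$\Delta_0=P_1-P_1',\qquad\Delta_1=P_1C-P_1'C',\qquad\Delta_2=C^\top P_1C-C'^\top P_1'C' .$$
If $W^\top W$ is outside the span of $I,W,W^\top$, then (2) gives $\Delta_0=\Delta_1=0$. This proves injectivity without using stability.

Otherwise, by symmetry, $W^\top W=aI+b(W+W^\top)$, and taking traces gives $a>0$. Then $W=bI+rU$ with $U$ orthogonal and $r=(a+b^2)^{1/2}>|b|$. Equation (2) now gives $\Delta_0=-a\Delta_2$ and $\Delta_1=b\Delta_2$. On the circle $|z-b|=r$ we have $|z|^2=a+b(z+\bar z)$, so
$$\Delta_0-z\Delta_1-\bar z\Delta_1^\top+|z|^2\Delta_2=0 .$$
Equivalently,
$$\Psi(z)=P_1^{1/2}(I-zC)(I-zC')^{-1}P_1'^{-1/2}$$
is unitary on that circle.

We now use the classical uniqueness argument for spectral factors. By (b), the disc $|z-b|\le r$ lies in $\{|z|\le\rho(W)\}$. Stability therefore makes $\Psi$ and $\Psi^{-1}$ holomorphic near the disc. By the maximum principle both have norm at most one there, so $\Psi$ is unitary on the whole disc. The point $z=0$ is interior, and unitarity there gives $P_1=P_1'$. Then $\Psi(z)=I+z\Psi'(0)+O(|z|^2)$, so both $\Psi'(0)$ and $i\Psi'(0)$ are skew-Hermitian. Hence $\Psi'(0)=0$, which means $C=C'$.

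*(a) implies (b).* If $W=W^\top$, take a small nonzero skew-symmetric $C$. If $W=-W^\top$, take a small nonzero symmetric $C$. In both cases $C$ and $-C$ give the same $G^\top G$, contradicting (a).

If $W=bI+rU$, then always $\rho(W)\le|b|+r$. Suppose the inequality is strict. Choose $\varsigma=\pm1$ with $\varsigma b=|b|$, and let $z_1=b+\varsigma r\omega$ and $z_2=b+\varsigma r/\omega$. For $\omega>1$ close to one, both moduli exceed $\rho(W)$. Direct expansion gives
$$(z_1I-W)^\top(z_1I-W)=\omega^2(z_2I-W)^\top(z_2I-W).$$
So the stable matrices $I_k/z_1$ and $I_k/z_2$ give proportional $G^\top G$. Suitable scalar $\Lambda$'s then give the same $K$, again contradicting (a).

*(a) is equivalent to (c).* The criterion (3) is affine in the sample second moments of $(y_t,y_{t-1})$, with coefficients continuous in $\theta$. By the ergodic theorem it converges to its mean almost surely, uniformly on $\Theta$. Under (a), (S1) shows that $\theta_0$ is the only minimizer of this continuous limit, which proves (c). If (a) fails, two distinct parameters with $\Phi=0$ give the same Gaussian process, and no estimator is consistent at both.

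*Nonnegative $W$.* Suppose $W\ne W^\top$. Then $W\ne0$, so $W\neq-W^\top$. If $W=bI+rU$, then $W^\top W=(r^2-b^2)I+b(W+W^\top)$. The trace gives $r>|b|$, and the off-diagonal entries give $b\ge0$. By the Perron–Frobenius theorem, $\rho(W)$ is a real eigenvalue, so it equals $b+r$ or $b-r$. The latter is negative, so (b) holds. ∎

### S3 Proof of Theorem 2

The following lemma replaces an incoherence condition. Its proof adapts the random separation argument of Dudley (1978).

**Lemma 2.** *Let $f$ be a polynomial map of degree at most five from $\mathbb R^q$ to a Euclidean space. For $0<\epsilon\le1$, an $\epsilon$-separated set of unit vectors of the form $f(\vartheta)/\|f(\vartheta)\|$ has at most $(c/\epsilon)^{2q}$ elements.*

*Proof.* Let the set have $R$ elements, and draw $j=q+\lfloor2\pi\epsilon^{-1}\log R\rfloor$ independent standard Gaussian vectors. Each gives inner products of opposite sign with a given pair with probability at least $\epsilon/\pi$. Since $\binom R2e^{-j\epsilon/\pi}<1$, some draw assigns $R$ distinct strict sign patterns.

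By Warren (1968, Theorem 3), $j\ge q$ polynomials of degree at most five in $q$ variables have at most $(20ej/q)^q$ strict sign patterns. Thus $w=R^{1/q}$ satisfies
$$w\le20e(1+2\pi\epsilon^{-1}\log w)\le20e(1+2\pi/\epsilon)\sqrt w,$$
which proves the lemma. ∎

Let $v_t=(y_t^\top,y_{t-1}^\top)^\top$, and define
$$\Xi(\theta)=(G,-\Phi)^\top P(G,-\Phi)=(I,-\Pi)^\top K(I,-\Pi),\qquad Y(Q)=\sum_t\big(v_t^\top Qv_t-\mathbb Ev_t^\top Qv_t\big).$$
Put $\hat Q=\Xi(\hat\theta)-\Xi(\theta_0)$. On $\Theta_s$ we have $\|K\|,\|\Pi\|\lesssim1$. By (S1), (S2) and $\ell_T(\hat\theta)\le\ell_T(\theta_0)$,
$$\|\hat Q\|_F^2\lesssim\|\hat K-K_0\|_F^2+\|\hat\Pi-\Pi_0\|_F^2\lesssim\mathcal R(\hat\theta)\le|Y(\hat Q)|/T. \tag{S3}$$

*Increments.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds $|\xi^\top U\xi-\mathbb E\xi^\top U\xi|$ by $c(\sqrt u\|U\|_F+u\|U\|)$ with probability at least $1-2e^{-u}$. By Assumption 3, $(v_1,\dots,v_T)$ is the image of $(\xi_t)_{t\le T}$ under a linear map of norm at most $c$. Truncating the infinite past and passing to the limit gives
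$$\mathbb P\{|Y(Q)|>c(\sqrt{Tu}\,\|Q\|_F+u\|Q\|)\}\le2e^{-u}. \tag{S4}$$

*Covering numbers.* Let $\mathcal Q_r$ be the set of differences $\Xi(\theta)-\Xi(\theta_0)$, $\theta\in\Theta_s$, with Frobenius norm at most $r$. The support of $S$ lies in one of $\binom{p^2}s\le e^d$ sets of size $s$. For each of them, the difference is a polynomial of degree at most five in the at most $3d$ coordinates of $(A,B,C,S,P)$. Lemma 2 and a grid of radii cover $\mathcal Q_r$ by $(c/\epsilon)^{cd}$ Frobenius balls of radius $\epsilon r$.

Measured by the largest of their five spectral norms, the parameters lie in a ball of radius $M$. On that ball, $\Xi$ is $c$-Lipschitz into the spectral norm. The volume bound therefore covers $\mathcal Q_r$ by $(c/\epsilon)^{cd}$ spectral balls of radius $\epsilon$, and its spectral diameter is at most $c$.

*Chaining.* We use Dirksen (2015, Theorem 3.5) in its entropy form. Suppose a process vanishes at one point, and its increments exceed $\sqrt u\,\varrho_2+u\varrho_1$ with probability at most $2e^{-u}$, for two metrics $\varrho_1,\varrho_2$. Write $\mathcal N$ for covering numbers. Then for $u\ge1$, with probability at least $1-e^{-u}$, the supremum of its absolute value is at most an absolute constant times
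$$\int_0^\infty\!\sqrt{\log\mathcal N(\varrho_2,\epsilon)}\,d\epsilon+\int_0^\infty\!\log\mathcal N(\varrho_1,\epsilon)\,d\epsilon+\sqrt u\operatorname{diam}(\varrho_2)+u\operatorname{diam}(\varrho_1).$$
Since $Y$ is linear, (S4) and the covering bounds give $\sup_{\mathcal Q_r}|Y|\lesssim r\sqrt{T(d+u)}+d+u$ with that probability.

Apply this with $r_j=2^j\sqrt{(d+x)/T}$ and $u=x+j+1$ for every $j\ge0$. With probability at least $1-e^{-x}$,
$$\sup_{\mathcal Q_{r_j}}|Y|\lesssim(j+1)2^j(d+x)\quad\text{for all }j .$$
Take the least $j$ with $\|\hat Q\|_F\le r_j$. If $j\ge1$, then (S3) gives $4^{j-1}\lesssim(j+1)2^j$, so $j\lesssim1$. Hence every term of (S3) is $\lesssim(d+x)/T$. The theorem follows from Lemma 1 and
$$\hat\Phi-\Phi_0=\hat G(\hat\Pi-\Pi_0)-\{W\otimes(\hat C-C_0)\}\Pi_0 . \qquad∎$$

### S4 Proof of Proposition 1

Let $\mathcal F_t=\sigma(y_0,\dots,y_t)$. Write
$$z_t=\alpha_t\iota_tu_t+f_t,\qquad f_t=\iota_t(\alpha_t\Pi_0-H_{t-1})y_{t-1}.$$
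Both $\iota_t$ and $f_t$ are $\mathcal F_{t-1}$-measurable. Since $\iota_ty_{t-1}$ is bounded, induction shows that $H_t$ and $f_t$ are square integrable. For small $\delta_0$, the tuning gives
$$\delta T\le m-1,\qquad m\le3\delta T\le T/2,\qquad\eta^2Tp=\eta\delta T=\log(2p)/\delta\ge1 .$$

*Step 1: the predictable part is small.* Fix a unit vector $v$ and let $e_t=(\Pi_0-H_t)^\top v$. For $t\le T-m$,
$$e_t=e_{t-1}-\eta(v^\top z_t)y_{t-1},\qquad v^\top f_t=\iota_te_{t-1}^\top y_{t-1}.$$
Expanding the square and using $\eta\iota_t\|y_{t-1}\|^2\le1$, we obtain
$$\mathbb E(\|e_t\|^2\mid\mathcal F_{t-1})\le\|e_{t-1}\|^2-\eta(v^\top f_t)^2+M^3\eta^2\|y_{t-1}\|^2 .$$
Summing over $t$ gives
$$\mathbb E\|e_{T-m}\|^2+\eta\sum_{t\le T-m}\mathbb E(v^\top f_t)^2\lesssim1+\eta^2Tp\lesssim\eta\delta T .$$
In particular, $\mathbb E\|H_{T-m}^\top v\|^2\lesssim\eta\delta T$.

For $t>T-m$ we have $H_t=H_{t-1}(I-\eta\iota_ty_{t-1}y_{t-1}^\top)$, so
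$$\|H_t^\top v\|^2\le\|H_{t-1}^\top v\|^2-\eta(v^\top f_t)^2. \tag{S5}$$
Summing (S5) as well, and recalling that $v$ was arbitrary, we find
$$\sum_{t=1}^T\mathbb Ef_tf_t^\top\preceq c\,\delta T\,I,\qquad\eta^{-2}\,\mathbb E\|H_{T-m}\|_F^2\lesssim p^2T. \tag{S6}$$

*Step 2: $H_T$ is negligible.* Consider the $m-1$ dates $t\ge T-m+2$. At these dates $H_{t-1}$ is $\mathcal F_{t-2}$-measurable, because its last update did not use $y_{t-1}$.

Let $h$ be $\mathcal F_{t-2}$-measurable, and put $\zeta=h^\top y_{t-1}=h^\top\Pi_0y_{t-2}+h^\top u_{t-1}$. Write $\mathbb E'$ for expectation given $\mathcal F_{t-2}$. Since $\mathbb E(a^\top\xi_t)^4\le M\|a\|^4$ for every vector $a$,
$$\mathbb E'\zeta^2\ge\lambda\|h\|^2,\qquad\mathbb E'\zeta^4\le8M(\mathbb E'\zeta^2)^2 .$$
Call $t$ *good* if $\mathbb P(\iota_t=0\mid\mathcal F_{t-2})\le1/(32M)$. At a good date, the Cauchy–Schwarz inequality gives $\mathbb E'(1-\iota_t)\zeta^2\le\frac12\mathbb E'\zeta^2$. Hence $\mathbb E'\iota_t\zeta^2\ge\lambda\|h\|^2/2$. Applying this to the rows of $H_{t-1}$ in (S5) yields
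$$\mathbb E'\|H_t\|_F^2\le\big(1-\tfrac12\lambda\eta\,1\{t\text{ good}\}\big)\|H_{t-1}\|_F^2 .$$
Let $\nu_t$ count the good dates in $[T-m+2,t]$. It is $\mathcal F_{t-2}$-measurable, so iteration gives
$$\mathbb E\big[e^{\lambda\eta\nu_T/2}\|H_T\|_F^2\big]\le\mathbb E\|H_{T-m+1}\|_F^2\le\mathbb E\|H_{T-m}\|_F^2. \tag{S7}$$

Define
$$\mathcal E=\{\nu_T\ge(m-1)/2,\ \ T-N\le\sqrt\delta\,T\}.$$
Markov's inequality gives $\mathbb P(\iota_t=0)\le M\delta$. Therefore each date fails to be good with probability at most $32M^2\delta$, and $\mathbb E(T-N)\le(3+M)\delta T$. Markov's inequality again gives $\mathbb P(\mathcal E^c)\lesssim\sqrt\delta$.

On $\mathcal E$ we have $\eta\nu_T\ge\log(2p)/(2\delta)$. For small $\delta_0$, (S6) and (S7) now imply
$$\eta^{-2}\,\mathbb E\big[\|H_T\|_F^2\,1_{\mathcal E}\big]\lesssim p^2T(2p)^{-\lambda/(4\delta)}\le\delta T. \tag{S8}$$

*Step 3: decomposition.* Identity (4) follows from $H_T=\eta\sum_tz_ty_{t-1}^\top$. Put $\chi_t=u_t^\top Qu_t-\operatorname{tr}(Q\Omega_0)$. For symmetric $U$,
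$$\operatorname{Var}(\xi_t^\top U\xi_t)=2\|U\|_F^2+(\mu_4-3)\sum_iU_{ii}^2, \tag{S9}$$
so $\mathbb E\chi_t^2\lesssim\|Q\|_F^2$. On $\mathcal E$, identity (4) gives
$$N\langle Q,\hat\Omega-\tilde\Omega\rangle=\frac{T-N}T\sum_t\chi_t-\sum_t(1-\alpha_t\iota_t)\chi_t+\sum_tu_t^\top Qf_t+\eta^{-1}\langle Q,\Pi_0H_T^\top\rangle .$$
Each of the four terms has second moment $\lesssim\delta T\|Q\|_F^2$ on $\mathcal E$:

- In the first, $(T-N)/T\le\sqrt\delta$ and the $\chi_t$ are independent and centered.
- The second is a martingale with variance $\mathbb E(T-N)\,\mathbb E\chi_1^2$.
- The third is a martingale with variance $\sum_t\operatorname{tr}(Q\Omega_0Q\,\mathbb Ef_tf_t^\top)$, which (S6) bounds.
- The fourth is bounded by (S8) and $\|\Pi_0\|\le M$.

Since $N\ge T/2$ on $\mathcal E$, the proposition follows. ∎

### S5 Proofs of Theorems 3 and 4

We drop the superscript $bc$. For a deterministic space $\mathcal U$ of symmetric matrices, let $\varepsilon(\mathcal U)$ be the Frobenius norm of the projection of $\hat\Omega-\Omega_0$ onto $\mathcal U$. Summing Proposition 1 and (S9) over an orthonormal basis gives
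$$\mathbb E[\varepsilon(\mathcal U)^2\,1_{\mathcal E}]\lesssim\dim(\mathcal U)/T. \tag{S10}$$

**Proof of Theorem 3.** Put $\varepsilon=\varepsilon(\mathcal V)$. Comparing the criterion in Step 4 at $\hat K$ and at $K_0$ gives
$$\psi(\hat K)\le-\langle\hat K-K_0,\hat\Omega-\Omega_0\rangle\le\varepsilon\|\hat K-K_0\|_F .$$
By (S2) and Lemma 1,
$$\|\hat K-K_0\|_F+\|\hat G-G_0\|_F+\|\hat P-P_0\|_F+\|\hat\Lambda-\Lambda_0\|_F\lesssim\varepsilon, \tag{S11}$$
where $\|\hat G-G_0\|_F=\|W\|_F\|\hat C-C_0\|_F$. Choose $c_\epsilon$ so large that $\delta\le\delta_0$ and $\mathbb P(\mathcal E^c)\le\epsilon/2$. Markov's inequality applied to (S10) finishes the proof. ∎

**Proof of Theorem 4.** By (S10), $\varepsilon^2=O_p(gk^2/T)=o_p(1)$. So by (S11) the estimator is interior to $\mathcal D$ with probability tending to one. We work on that event.

The derivative of $K$ with respect to $(C,P)$, in a direction $(D,V)$ with $V\in\mathcal A$, is
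$$\dot K[D,V]=G^\top VG-(W\otimes D)^\top PG-G^\top P(W\otimes D)\in\mathcal V .$$
At the true parameter,
$$L^{-\top}\dot K_0[D,V]L^{-1}=P_0^{-1/2}VP_0^{-1/2}-Z_D-Z_D^\top. \tag{S12}$$
Choose $V_D=P_0^{1/2}\mathcal P(Z_D+Z_D^\top)P_0^{1/2}\in\mathcal A$, so that $\dot K_0[D,V_D]=-L^\top Q_DL$.

The map $\mathcal P$ averages diagonal blocks (diagonal entries if $\mathcal A=\mathbb RI$), so it does not increase the spectral norm. This gives the first bound below. The second follows from Lemma 1 at $(C_0+xD,P_0+xV_D)$ as $x\to0$:
$$\|V_D\|+\|Q_D\|\lesssim\|D\|_F,\qquad\|Q_D\|_F\gtrsim\|W\|_F\|D\|_F. \tag{S13}$$
In particular, the matrix $D$ in part (ii) exists and is unique.

The first-order condition is $\langle\dot K[D,V_D],\hat\Omega-\hat K^{-1}\rangle=0$, with $\dot K$ evaluated at the estimator. By (S11) and (S13), this derivative differs from $\dot K_0[D,V_D]$ by an element of $\mathcal V$ with Frobenius norm $\lesssim\varepsilon\|D\|_F$. The projection of $\hat\Omega-\hat K^{-1}$ onto $\mathcal V$ has norm $\lesssim\varepsilon$. Hence
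$$|\langle L^\top Q_DL,\hat\Omega-\hat K^{-1}\rangle|\lesssim\varepsilon^2\|D\|_F .$$

Next, expanding the inverse and the product $\hat G^\top\hat P\hat G$ gives
$$\hat K^{-1}=\Omega_0-\Omega_0\,\dot K_0[\hat C-C_0,\hat P-P_0]\,\Omega_0+R .$$
Every term of $R$ contains two factors of Frobenius norm $\lesssim\varepsilon$, and its other factors have bounded spectral norm. Thus $\|R\|_*\lesssim\varepsilon^2$. Now use $\Omega_0=L^{-1}L^{-\top}$, (S12), (S13) and $Q_D\perp\mathcal A$. Simultaneously for all $D$, we obtain
$$\langle Q_D,Q_{\hat C-C_0}\rangle=\langle L^\top Q_DL,\hat\Omega-\Omega_0\rangle+O(\varepsilon^2\|D\|_F). \tag{S14}$$

For (i), take $D=\hat C-C_0$ and apply (S10) to the $k^2$-dimensional space $\{L^\top Q_DL\}$. With (S13), this gives
$$\|W\|_F\|\hat C-C_0\|_F=O_p\Big(\frac k{\sqrt T}+\frac{gk^2}{T\|W\|_F}\Big)=O_p\Big(\frac k{\sqrt T}\Big).$$

For (ii), take the deterministic $D$ of the statement. Note that $Lu_t=\xi_t$, and that $\operatorname{tr}Q_D=0$ because $I\in\mathcal A$. Proposition 1, (S13) and (S14) give
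$$\sqrt T\langle F,\hat C-C_0\rangle=\frac1{\sqrt T}\sum_t\xi_t^\top Q_D\xi_t+\|Q_D\|_F\,O_p\Big(\sqrt\delta+\frac{gk^2}{\sqrt T\|W\|_F}\Big).$$
The summands are i.i.d. and centered, with variance $\tau^2\ge\min(2,\mu_4-1)\|Q_D\|_F^2$ by (S9). So the remainder is $o_p(\tau)$. Whittle (1960) shows that $\mathbb E|\xi_t^\top Q\xi_t-\operatorname{tr}Q|^r\le c_r\,\mathbb E|\xi|^{2r}\|Q\|_F^r$ for $r\ge2$. Taking $r=2+\gamma/2$ verifies Lyapunov's condition, and the normal limit follows.

Finally, by (S12), the Gaussian score of $u_t$ in direction $(D',V)$ is
$$\tfrac12\big\langle Z_{D'}+Z_{D'}^\top-P_0^{-1/2}VP_0^{-1/2},\ \xi_t\xi_t^\top-I\big\rangle .$$
Its variance, minimized over $V\in\mathcal A$, is $\|Q_{D'}\|_F^2/2$. The Cramér–Rao bound per observation is therefore $\sup_{D'\neq0}2\langle F,D'\rangle^2/\|Q_{D'}\|_F^2=2\|Q_D\|_F^2$. ∎

### S6 Proof of Theorem 5

We use a standard testing bound. Suppose $R\ge2$ laws each have Kullback–Leibler (KL) divergence at most $(\log R)/16$ from a common reference law. Then every test errs with probability at least $1/4$ under one of them. This follows from Fano's inequality for $R\ge4$, and from Pinsker's inequality for $R=2,3$. Under that law, an estimator misses by at least half the separation with probability at least $1/4$.

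**Lemma 3.** *For $1\le j\le q^2$ there is a set $\mathcal S_{q,j}$ of at least two $q\times q$ matrices, each with $j$ entries equal to $\pm1$ and the rest zero, such that*
$$\log|\mathcal S_{q,j}|\gtrsim j\log(eq^2/j),\qquad\|S-S'\|_F^2\ge j/8\ \ (S\ne S'),\qquad\|S\|^2\lesssim(1+j/q)\log^2(2q).$$
*When $j=q^2$, one can take $\|S\|^2\lesssim q$.*

*Proof.* Form $j$ disjoint cells of $\lfloor q^2/j\rfloor$ positions. In each cell, independently choose a uniform position and sign. There are $w=2\lfloor q^2/j\rfloor\ge\max(2,q^2/j)$ choices per cell.

The resulting $S$ is a sum of independent centered matrices of norm one, and $\mathbb ESS^\top,\ \mathbb ES^\top S\preceq(2j/q)I$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives $\mathbb E\|S\|\le\{(4j/q)\log(2q)\}^{1/2}+\frac13\log(2q)$. For $j=q^2$ the entries are independent signs, and $\mathbb E\|S\|\lesssim\sqrt q$. So at least half of the $w^j$ matrices obey the norm bound.

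At most $(8ew)^{j/8}$ matrices differ from a given one in at most $j/8$ cells. Greedy selection therefore gives at least $\frac12w^j(8ew)^{-j/8}\ge\frac12w^{j/4}$ separated matrices. This suffices if $w^{j/4}\ge4$. Otherwise use a pair $\{S,-S\}$. ∎

Below, $c'$ is a sufficiently small positive constant. Each construction makes $\|W\|\|C\|$ and $\|\Pi\|$ as small as desired, so its parameters lie in $\Theta_s^*$.

**Part (i).** Take $\Phi=0$ and $C=\epsilon S$, with $S\in\mathcal S_{k,k^2}$ and $\epsilon^2=c'/(T\|W\|_F^2)$. Then $\|W\|^2\|C\|^2\lesssim c'k/T\le c'$. The observations are independent. By (S2), their KL divergence from standard white noise is $\lesssim T\|W\|_F^2\|C\|_F^2=c'k^2$. The squared separation is at least $\epsilon^2k^2/8$, and the testing bound applies.

**Part (ii).** We hide the change in $C$ behind a random lag matrix. Trading noise variance against a random coefficient is a known device in regression (Ingster, Tsybakov and Verzelen, 2010).

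Fix an integer $1\le h\le k/2$, and put $q=nh$ and $\epsilon=c'h/T$. Let $a_t,b_t\in\mathbb R^q$ be the vectorizations of the first $h$ and the next $h$ rows of $X_t$. Any other rows are independent standard white noise. For $S\in\mathcal S_{h,h^2}$, take
$$C=\operatorname{diag}(0_{h\times h},C_1,0),\qquad C_1=\frac{c''\epsilon}{\|W\|\sqrt h}\,S,$$
where the absolute constant $c''$ ensures $\|W\|\|C_1\|\le\epsilon/8$. The squared separation is $\gtrsim\epsilon^2h=c'^2h^3/T^2$.

Put $G_1=I-W\otimes C_1$, $v=1+\epsilon/2$ and $\Delta=I-(G_1^\top G_1)^{-1}/v$. The eigenvalues of $(G_1^\top G_1)^{-1}$ lie within $\epsilon/2$ of one, so $0\preceq\Delta\preceq\epsilon I$. For an orthogonal $q\times q$ matrix $O$, consider
$$a_t=\xi_t^{a},\qquad b_t=\sqrt v\,\Delta^{1/2}Oa_{t-1}+G_1^{-1}\xi_t^{b} .$$
This is model (1) with $\Lambda=I$, $\Pi^2=0$ and $\|\Pi\|^2\le v\epsilon$. When $h=1$, its lag matrix is a single Kronecker product.

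Draw $O$ from Haar measure. Given $O$, the $T$ pairs $(a,b)=(a_{t-1},b_t/\sqrt v)$ are independent, with
$$a\sim\mathcal N(0,I),\qquad b\mid a\sim\mathcal N(\Delta^{1/2}Oa,\ I-\Delta).$$
The remaining observations are $b_0\sim\mathcal N(0,vI)$, $a_T$ and the white-noise rows. They are independent of the pairs, and their law does not involve $(C,O)$. As reference law we keep these observations and make all coordinates of the pairs independent standard normal.

It suffices to bound the KL divergence of the mixture when $\Delta=\epsilon I$. Indeed, the randomization $b\mapsto(\Delta/\epsilon)^{1/2}b+\mathcal N(0,I-\Delta/\epsilon)$ maps that case to the general one and preserves the reference law.

When $\Delta=\epsilon I$, one pair has covariance $I+E_O$, where
$$E_O=\sqrt\epsilon\begin{pmatrix}0&O^\top\\O&0\end{pmatrix}.$$
Let $\mathcal L_O$ be its likelihood ratio against the reference law. A Gaussian integral gives
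$$\mathbb E_{\rm ref}\,\mathcal L_O\mathcal L_{O'}=\det(I-E_OE_{O'})^{-1/2}=\det(I-\epsilon O^\top O')^{-1}.$$
The chi-square divergence of the mixture thus satisfies $1+\chi^2=\mathbb E\det(I-\epsilon U)^{-T}$, with $U$ Haar orthogonal.

By Molien's formula, this expectation is $\sum_j\kappa_j\epsilon^j$. Here $\kappa_j$ is the dimension of the space of homogeneous polynomials of degree $j$ in $T$ vectors of $\mathbb R^q$ that are invariant under a common orthogonal transformation. Every such invariant is a polynomial in the $T(T+1)/2$ inner products, by the first fundamental theorem for the orthogonal group (Weyl, 1939). Counting monomials in the inner products gives
$$1+\chi^2\le(1-\epsilon^2)^{-T(T+1)/2}.$$
Hence $\mathrm{KL}\le\log(1+\chi^2)\le2T^2\epsilon^2=2c'^2h^2$.

The testing bound now gives a squared error $\gtrsim h^3/T^2$ with probability at least $1/4$ under some mixture, and hence under some $O$. Take $h=\lfloor k/2\rfloor$ when $s=p^2$, and $h=1$ for general $s$.

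**Part (iii).** Take $C=0$ and $S\in\mathcal S_{q,j}$, and consider three families:

- $\Phi=\epsilon S\otimes I_k$, with $(q,j)=(n,n^2)$;
- $\Phi=I_n\otimes\epsilon S$, with $(q,j)=(k,k^2)$;
- $\Phi=\epsilon S$, with $(q,j)=(p,s)$, if $s\ge1$.

Choose the family with the largest $\beta=j\log(eq^2/j)$, so that $d_1/3\le\beta\le d_1$. Set $\epsilon^2=c'\beta q/(Tjp)$. Then $\|\Phi\|_F^2=c'\beta/T$, and the squared separation is at least one eighth of this. Since $\beta q/j\lesssim p\log(2p)$ and $d_1\ge2p$,
$$\|\Phi\|^2\lesssim c'\,\frac{\beta(1+q/j)\log^2(2p)}{Tp}\lesssim c'\,\frac{d_1\log^3(2p)}{Tp}\le c' .$$
The stationary covariance $\Gamma=I+\Phi\Gamma\Phi^\top$ therefore satisfies $I\preceq\Gamma\preceq2I$. Including the initial observation, the KL divergence from white noise is at most $\frac{T+1}2\operatorname{tr}(\Phi\Gamma\Phi^\top)\le2c'\beta$. The testing bound completes the proof. ∎
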